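# UNLOCKING LATENT MODES IN RLVR: OPTIMAL REASONING COVERAGE WITHOUT A MODE ORACLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Idealized reinforcement learning with verifiable rewards (RLVR) leaves the allocation among correct reasoning modes where the base model put it. Corrections that provably rebalance modes must be told which mode each response belongs to. We remove this oracle. We first show that rewards computed from a response's own likelihoods, including surprisal and entropy, can leave the allocation exactly unchanged. We then show that *cross-likelihoods* suffice: it is enough to score continuations of some responses under other responses. Our method reduces mode coverage to ordinary KL-regularized reward maximization. When there are $K$ identifiable modes, it gives each of them probability close to $1/K$ and approximately preserves the base distribution within each. It needs neither labels nor the value of $K$. Given the optimizer, its rollout count is polylogarithmic in the inverse probability of the rarest mode and nearly linear in the effective number of distinguishable continuation distributions. The linear dependence is necessary. A variant handles arbitrary base policies, whose modes may overlap or nest, and matches the best coverage that any policy can achieve, up to a relaxation of what counts as a mode.

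## 1 INTRODUCTION

Repeated sampling is most useful when a language model can solve a problem in several ways. A binary verifier does not reward this. Anonymous (2026) makes the point exact: KL-regularized policy improvement raises the probability of success while the proportions among correct modes stay fixed. They call this *prior locking*, and prove that reweighting by the current mode probabilities leads to the uniform allocation.

Modes are latent, so that update cannot be run. Their practical method uses response surprisal instead, which is the sum of two terms:
$$-\log\pi(y)=\log\frac1{\pi(\text{mode of }y)}+\log\frac1{\pi(y\mid\text{mode of }y)}.\tag{1}$$
Only the first term is wanted. The second measures wording, and it leaves a residual in their stationarity bound that need not decrease with training. They list this as the first limitation of their work. Lee et al. (2026) meet the same obstacle empirically. In their experiments, diversity rewards mostly vary the phrasing, judge-based rewards are exploited, and optimizing the diversity of approaches is left open.

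We ask whether the first term of (1) can be obtained from likelihoods at all. It can, if likelihoods are evaluated across responses. A strategy persists when the rest of a response is regenerated, whereas incidental wording is redrawn. The likelihood of one response's continuation under another response therefore carries information about shared modes. No single comparison need be conclusive, since two responses in the same mode may have no continuation in common. We combine the comparisons spectrally, and we collect them adaptively so that exponentially rare modes are included.

Our main contributions are:

- We show that every correction based on a response's own likelihoods is exactly locked on some instance with perfectly separated modes (Theorem 3.1). We identify a cross-likelihood statistic that recovers the first term of (1) (Proposition 3.3).
- We give a finite-rollout algorithm that attains the uniform allocation over unlabeled modes, up to an error proportional to their ambiguity (Theorem 4.1 and Corollary 4.2). Its rollout count is optimal up to logarithmic factors at fixed accuracy (Theorem 5.1).
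- We prove a sharp coverage guarantee that assumes no partition into modes (Theorem 4.3).

## 2 RELATED WORK

**Allocation among correct solutions.** GX-Chen et al. (2025) and Sinha et al. (2026) explain why standard objectives fail to spread probability over equally rewarded outcomes. Sinha et al. correct this using the frequencies of observed outcomes, and d'Aliberti et al. (2026) replay modes reported by the verifier. Lochab et al. (2026) target the uniform distribution over correct responses, and He et al. (2025) favor unlikely responses. Hu et al. (2026) obtain clusters from a judge. Shah et al. (2026) use likelihood ratios between supplied skill labels. Altabaa & Lafferty (2026) study the recovery of latent strategies through a variational objective. We know of no earlier guarantee that policy improvement equalizes unlabeled modes.

**Spectral structure and minority modes.** Our notion of a mode is an approximate form of the common part of two random variables (Gács & Körner, 1973; Witsenhausen, 1975). The associated graph resembles the augmentation graph of HaoChen et al. (2021). Counting clusters by eigenvalues near one is standard (Arora et al., 2010; Lee et al., 2014). Cheng & Mishne (2020) detect small clusters by the norm of a spectral embedding. Closest to our final reweighting, Schreurs et al. (2021) use leverage scores to promote minority modes in generative models, following the coverage problem of Zhong et al. (2019). These methods start from a dataset containing the minority modes. We must first find those modes, and then learn a graph that we cannot enumerate.

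**Exploration through optimization oracles.** Reducing exploration to reward maximization goes back at least to Hazan et al. (2019). Foster et al. (2025) separate the statistical and computational costs of exploration with language models. Our access model is related to conditional sampling (Canonne et al., 2015). We borrow the gradual reduction of a regularizer from Kapralov et al. (2014) and Rudi et al. (2018). Turning a cover by sparse cuts into disjoint sets appears in Bansal et al. (2011).

## 3 LIKELIHOOD LOCKING AND CROSS-LIKELIHOOD CORRECTION

Fix a prompt and a base policy $\pi_0$. Let $\mathcal Y$ be the finite set of correct responses with positive probability, and let $P=\pi_0(\cdot\mid\mathcal Y)$. Idealized binary-reward RLVR converges to $P$ (Anonymous, 2026, Theorem 3.1, applied to individual responses). If $\mathcal Y$ is partitioned into modes $S_1,\dots,S_K$, our target is
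$$\pi^*=\frac1K\sum_{m=1}^K P(\cdot\mid S_m).$$
This policy has the uniform allocation $q^*$ and changes nothing within a mode.

### 3.1 LOCKING UNDER OWN-LIKELIHOOD REWARDS

Consider updates $\pi_{t+1}(y)\propto\pi_t(y)e^{f_t(y)}$. Call $f_t$ an *own-likelihood reward* if it depends on $y$ only through:

- its verifier value and length;
- the probability of each of its tokens under $\pi_0,\dots,\pi_t$;
- the unordered list of next-token probabilities at each of its positions under those policies.

The function applied to these data may depend arbitrarily on earlier rollouts. The class includes entropy bonuses and surprisal weights with a historical reference.

**Theorem 3.1 (Likelihood locking).** *Let $q_0$ be any allocation over $K$ modes with positive dyadic entries. There is a base policy with correct-mode allocation $q_0$, in which every response names its mode, such that every sequence of own-likelihood rewards leaves the allocation equal to $q_0$ at all times.*

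The construction enters each mode through a sequence of ordinary choices, so no token signals that a mode is rare. A better transformation of surprisal therefore cannot solve the problem.

### 3.2 CROSS-LIKELIHOOD CORRECTION

A *probe* is a fixed conditional distribution $W(v\mid y)$ on a finite set that we can sample and evaluate. The main example keeps a prefix of $y$ and lets the frozen base model write a new continuation $v$. Another asks a frozen model to describe the approach of $y$ in free text. A *cross-likelihood* is a value $W(v\mid y)$ where $v$ was generated from a different response.

Draw $Y\sim P$ and $V\sim W(\cdot\mid Y)$. Then draw $Y'$ independently from the posterior of $Y$ given $V$.

**Definition 3.2.** The *leak* of a nonempty set $S\subseteq\mathcal Y$ is
$$\operatorname{leak}(S)=\Pr(Y'\notin S\mid Y\in S).$$
We call $S$ a *$(\delta,\mu)$-mode* if $\operatorname{leak}(S)\le\delta$ and $P(S)\ge\mu$. We say that $S$ has *gap* $\gamma$ if, conditionally on $Y\in S$, every function $f$ satisfies $\operatorname{Var}\mathbb E[f(Y)\mid V]\le(1-\gamma)\operatorname{Var}f(Y)$.

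With $t=\Pr(Y\in S\mid V)$, we have $P(S)\operatorname{leak}(S)=\mathbb E\,t(1-t)$. This lies between one half of and the full Bayes error $\mathbb E\min(t,1-t)$. Small leak thus means that the continuation reveals membership in $S$. A gap means that it does not reliably reveal any finer distinction inside $S$.

We measure the complexity of the probe by any upper bound $D$ on its Shtarkov sum (Shtarkov, 1987):
$$\sum_v\max_{y\in\mathcal Y}W(v\mid y)\le D.$$
If every $W(\cdot\mid y)$ is a mixture of the same $d$ distributions, we may take $D=d$, however large their entropy. The instance in Theorem 3.1 has $D=K$, zero leak, and gap one.

Let $p(v)=\mathbb E_PW(v\mid Y)$, discarding any $v$ with $p(v)=0$. Define
$$A_0(y,v)=\frac{\sqrt{P(y)}\,W(v\mid y)}{\sqrt{p(v)}},\qquad G=A_0A_0^\top,\qquad e_S(y)=\sqrt{P(y\mid S)}.$$
The matrix $G$ is the symmetrized transition matrix of $Y\to Y'$. Hence $0\preceq G\preceq I$, and direct calculation gives
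$$e_S^\top Ge_S=1-\operatorname{leak}(S),\qquad \operatorname{tr}G\le D.\tag{2}$$
Let $\Pi_\gamma$ project onto the eigenvectors of $G$ with eigenvalues greater than $1-\gamma$. Write $K_\gamma$ for its rank, and set $\ell^*(y)=(\Pi_\gamma)_{yy}/P(y)$.

**Proposition 3.3 (Recovering the mode term).** *If $S_1,\dots,S_K$ partition $\mathcal Y$ and each has gap $\gamma$, then $K_\gamma\le K$. If their leaks are also zero, then $\ell^*(y)=1/P(S_m)$ for every $y\in S_m$.*

In the zero-leak case, $\log\ell^*$ is exactly the first term of (1) under $P$, and reweighting $P$ by $\ell^*$ gives $\pi^*$. For the probe $V=Y$, the same formula gives $\log\ell^*(y)=-\log P(y)$. The oracle statistic and the surprisal statistic of Anonymous (2026) are thus two cases of one construction.

## 4 CROSS-LIKELIHOOD CORRECTION FROM FINITE ROLLOUTS

### 4.1 THE ALGORITHM

We access $P$ through a KL-regularized optimizer. Given a reward $f$, it returns a policy $\pi$ that maximizes
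$$\mathbb E_\pi f-\mathrm{KL}(\pi\,\|\,P)\tag{3}$$
to additive accuracy $\zeta$. The exact maximizer is $P_f\propto Pe^f$, and the suboptimality of $\pi$ equals $\mathrm{KL}(\pi\|P_f)$. Passing from $P_{f'}$ to $P_f$ is one idealized improvement step with reward $f-f'$.

A *rollout* is one sample from a returned policy. We never evaluate the likelihoods of these policies. The optimizer's internal work is not counted; Proposition 5.2 treats the case where no optimizer is available. The algorithm ends with a reward $\hat f$, and our guarantees concern $\hat\pi=P_{\hat f}$. Solving this last problem to accuracy $\zeta$ adds at most $\sqrt{\zeta/2}$ in total variation.

Given $\mu\in(0,1]$ and $\xi\in(0,1/100]$, put $\Lambda=\log(D/(\mu\xi))$. For a sufficiently large absolute constant $C_0$, set
$$T=\Big\lceil\frac{4(D+\Lambda)}{\xi}\Big\rceil,\quad L=\Big\lceil\frac{C_0T\Lambda}{\xi^2}\Big\rceil,\quad N=\Big\lceil\frac{C_0L\Lambda}{\xi^2}\Big\rceil,\quad \rho=\frac{\mu\xi}{T},\quad J=\Big\lceil\log_2\frac L\rho\Big\rceil.$$
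The quantities $J$, $\log L$ and $\log N$ are all $O(\Lambda)$.

**Stage 1: build a historical reference.** For $t=1,\dots,T$, let $M_t(v)=\max_{i<t}W(v\mid y_i)$, with $M_1=0$. Define the novelty
$$b_t(y)=\mathbb E_{V\sim W(\cdot\mid y)}\Big(1-\frac{M_t(V)}{W(V\mid y)}\Big)_+=\sum_v\big(W(v\mid y)-M_t(v)\big)_+.$$
This is the mean of a reward computable from one probe sample. Draw one rollout $y_t$ using the reward $(2\Lambda/\xi)b_t$.

After these rounds, put $\nu=\sum_{t=1}^TW(\cdot\mid y_t)$. Draw $v_1,\dots,v_L$ independently from $\nu/T$, and define the scores
$$s_l(y)=W(v_l\mid y)/\nu(v_l).$$

**Stage 2: estimate how common each continuation is.** Put $\rho_j=2^{J-j}\rho$ and $a_{0,l}=\rho_0$. For $j=0,\dots,J$, define
$$h_j(y)=1+\frac1L\sum_{l=1}^L\frac{s_l(y)}{a_{j,l}}.$$
Draw $N$ fresh rollouts $Y_1,\dots,Y_N$ using the reward $\log h_j$, and write
$$\widehat{\mathbb E}_jf=\frac{\sum_if(Y_i)/h_j(Y_i)}{\sum_i1/h_j(Y_i)}.\tag{4}$$
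If $j<J$, set $a_{j+1,l}=\widehat{\mathbb E}_j[s_l+\rho_{j+1}]$ for every $l$.

**Stage 3: rebalance.** Define $x(y)\in\mathbb R^L$ and its estimated second moment by
$$x_l(y)=\min\{s_l(y),1\}\sqrt{\frac{T}{L\,a_{J,l}}},\qquad \widehat\Sigma=\widehat{\mathbb E}_J[xx^\top].$$
Let $\widehat\Pi$ project onto the eigenvectors of $\widehat\Sigma$ with eigenvalues greater than $1-\gamma/4$, and let $\widehat K$ be its rank. Output
$$\hat f(y)=\log\big(\xi+\|\widehat\Pi x(y)\|^2\big).$$

Evaluating this reward takes $L$ cross-likelihoods. Apart from calls to the probe and optimizer, the computation is polynomial in $N$.

### 4.2 COVERAGE ANALYSIS

The first guarantee holds for every base policy and every probe.

**Theorem 4.1 (Coverage without a mode oracle).** *Let $\varepsilon\in(0,1)$ and $\gamma,\mu\in(0,1]$, and take $\xi=\varepsilon\gamma/100$. The algorithm uses*
$$n=O\!\left(\frac{(D+\Lambda)\Lambda^3}{(\varepsilon\gamma)^5}\right)$$
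*rollouts. If $\zeta\le\varepsilon^2/(2n)$, then the following holds with probability at least $1-\varepsilon$. We have $1\le\widehat K\le K_\gamma$. Simultaneously for every $S$ with $P(S)\ge\mu$, writing $\theta=\varepsilon+5\operatorname{leak}(S)/\gamma$,*
$$\hat\pi(S)\ge\frac{1-\theta}{\widehat K},\qquad \sum_{y\in S}\min\Big\{\hat\pi(y),\frac{P(y\mid S)}{\widehat K}\Big\}\ge\frac{1-2\sqrt\theta}{\widehat K}.\tag{5}$$

The second inequality shows that the mass given to a mode follows its base distribution. The policy cannot earn its coverage by concentrating on a few unusual responses.

**Corollary 4.2 (Uniform allocation over latent modes).** *Suppose $\mathcal Y$ has an unknown partition into $K$ sets, each a $(\delta,\mu)$-mode with gap $\gamma$. Let $\hat q$ be the allocation of $\hat\pi$, and put $\theta=\varepsilon+5\delta/\gamma$. On the event of Theorem 4.1,*
$$\mathrm{TV}(\hat q,q^*)\le\theta,\qquad \mathrm{TV}(\hat\pi,\pi^*)\le2\sqrt\theta.$$

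When the leaks are zero, both errors can be made arbitrarily small. This reaches the limit of the oracle dynamics of Anonymous (2026) without the oracle. When $\theta\le1/2$, a sample of $O(K\log(K/\beta))$ responses from $\hat\pi$ contains every mode with probability $1-\beta$. Under $P$, this can take order $1/\mu$ responses.

Strategies need not form a partition. They may share steps, or one may specialize another. Let $\mathcal N(\delta,\mu)$ be the largest number of pairwise disjoint $(\delta,\mu)$-modes. No policy can give more than $1/\mathcal N(\delta,\mu)$ to every such mode. The next result shows that disjoint modes are essentially the only obstruction to coverage, even when modes are unobserved.

**Theorem 4.3 (Optimal coverage of overlapping modes).** *There is an absolute constant $C$ with the following property. Let $\varepsilon,\mu\in(0,1)$ and $0<\delta\le\varepsilon^2/(2C)$. With a different third stage, the algorithm uses $n=\operatorname{poly}(D,\log(1/\mu),1/\delta)$ rollouts. If $\zeta\le\varepsilon^2/(2n)$, then with probability at least $1-\varepsilon$, every $(\delta,\mu)$-mode $S$ satisfies*
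$$\hat\pi(S)\ge\frac{1-\varepsilon}{\mathcal N(C\delta/\varepsilon^2,\ \varepsilon\mu/20)}.$$

No gap is assumed. At fixed $\varepsilon$, the leak and mass thresholds change only by constant factors. In comparison, converting $K_\gamma$ into disjoint sets through the inequalities of Lee et al. (2014) loses a square root in the leak. The price of the sharper bound is that the new third stage takes time exponential in $L$. All proofs are in Appendix A.

## 5 ROLLOUT COMPLEXITY

### 5.1 A FINITE-STATE EXAMPLE

Let the base policy be a mixture of hidden Markov models, one per strategy, each with at most $d$ states. Suppose a prefix of fixed length determines the component. Suppose also that, within each component, all transition rows dominate $\gamma$ times a common distribution. Use the probe that regenerates everything after the prefix. The verifier is arbitrary, and the modes are the $K$ components that can produce correct responses.

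Each continuation distribution is a mixture of $Kd$ fixed distributions, so we may take $D=Kd$. Within a mode, the continuation is drawn independently of the response with probability $\gamma$. Conditioning on whether this happens shows that the mode has gap $\gamma$.

Suppose finally that the component can be guessed from the continuation with error at most $\alpha$, from every hidden state. Every mode of mass at least $\mu$ then has leak at most $\alpha/\mu$. If all modes have mass at least $\mu$ and $\alpha\le\varepsilon\gamma\mu$, Corollary 4.2 gives allocation error at most $6\varepsilon$. The rollout count is nearly linear in $Kd$. It has no further dependence on response length, vocabulary size, or wording entropy.

### 5.2 A MATCHING LOWER BOUND

One might hope to replace $D$ by the number of modes. This is impossible.

**Theorem 5.1 (Linear dependence on $D$).** *For every integer $d\ge2$, there are a probe with Shtarkov sum $d+1/2$ and policies $P_1,\dots,P_d$ with the following properties. Each policy has a partition into two modes with zero leak, gap $1/6$, and mass at least $1/(2d)$. Consider any algorithm that knows the probe, draws $n$ rollouts from exact optimizers with adaptively chosen rewards, and outputs a final reward. For some $P_i$, its final policy gives one of the modes expected mass at most $(n+1)/d$.*

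Thus $\Omega(D)$ rollouts are needed even for two modes and unrestricted rewards. On these instances, Theorem 4.1 uses $D\operatorname{polylog}D$ rollouts at fixed accuracy.

### 5.3 SAMPLING ONLY FROM THE BASE POLICY

The optimizer is responsible for the logarithmic dependence on $1/\mu$. It is not needed to remove the mode oracle.

**Proposition 5.2.** *The conclusions of Theorem 4.1 can be obtained without an optimizer, using $\operatorname{poly}(D,1/\mu,1/\varepsilon,1/\gamma)$ samples from $P$ in expectation. The same bound holds for drawing a sample from $\hat\pi$.*

A polynomial dependence on $1/\mu$ is to be expected here, since observing a mode of mass $\mu$ takes order $1/\mu$ samples.

## 6 CONCLUSION AND DISCUSSION

Prior locking can be undone without knowing the modes. A response's own likelihoods do not determine how common its strategy is. Cross-likelihoods do, whenever the probe identifies the strategies. Ordinary KL-regularized optimization can turn this information into uniform coverage, including coverage of exponentially rare modes. The method starts from a policy that is already always correct, so it also applies after group-relative verifier advantages have vanished. Appendix B discusses the limitations.

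## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. It reports no experiments.

## A PROOFS OF MAIN THEORETICAL RESULTS

### A.1 PROOF OF THEOREM 3.1

Choose $k$ and $c:\{0,1\}^k\to\{1,\dots,K\}$ so that $c$ maps the uniform distribution to $q_0$. A response is $(u,c(u),z)$. Here $u$ consists of $k$ uniform binary tokens, and $z$ is an independent string with any finitely supported law $\sigma_0$. Let the verifier depend only on $z$ and accept with positive probability.

Suppose $\pi_t(u,c(u),z)=2^{-k}\sigma_t(z)$, and that all earlier policies also have this form. Under each of them, the first $k$ tokens are fair bits and the next is deterministic. All subsequent token distributions depend only on $z$. An own-likelihood reward is therefore a function of $z$, so the update preserves the product form. By induction, $c(u)$ has law $q_0$ at all times, also conditionally on correctness. $\square$

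For the probe that keeps $u$ and regenerates the rest, $W(\cdot\mid y)$ depends only on $c(u)$. The $K$ resulting distributions have disjoint supports. This gives $D=K$, zero leak, and gap one.

### A.2 PROOF OF PROPOSITION 3.3

Let $f$ have mean zero on every $S_m$, and put $u=\sqrt P f$. Writing $m(Y)$ for the mode of $Y$, Jensen's inequality and the gap condition give
$$u^\top Gu=\mathbb E\big(\mathbb E[f\mid V]\big)^2\le\mathbb E\big(\mathbb E[f\mid V,m(Y)]\big)^2\le(1-\gamma)\|u\|^2.$$
These vectors form a subspace of codimension $K$, so $K_\gamma\le K$ by the min–max principle.

If all leaks vanish, (2) shows that the orthonormal vectors $e_{S_m}$ have eigenvalue one. Hence $\Pi_\gamma=\sum_me_{S_m}e_{S_m}^\top$. Its diagonal entry at $y\in S_m$ is $P(y)/P(S_m)$. $\square$

### A.3 AUXILIARY BOUNDS

We use the following dimension-free inequality (Oliveira, 2010, Lemma 1 of the arXiv version). Let $Z_1,\dots,Z_r$ be i.i.d. vectors with $\|Z_i\|^2\le B$ and $\|\mathbb EZ_iZ_i^\top\|\le1$. For $0<t\le1$,
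$$\Pr\Big(\Big\|\frac1r\sum_iZ_iZ_i^\top-\mathbb EZ_1Z_1^\top\Big\|\ge t\Big)\le(2r)^2\exp\Big(-\frac{rt^2}{24B}\Big).\tag{6}$$

**Lemma A.1 (Weighted estimates).** *Let $h\ge1$ and $z=\mathbb E_Ph\le3$. Form $\widehat{\mathbb E}$ as in (4) from $N$ independent samples of $Ph/z$. Suppose $0\le f\le B\kappa h$ and $\mathbb E_Pf\le\kappa$, where $B\ge1$. Then*
$$\Pr\big(|\widehat{\mathbb E}f-\mathbb E_Pf|>3\xi\kappa\big)\le4e^{-N\xi^2/(9B)}.$$

*Proof.* The variable $zf/h$ lies in $[0,3B\kappa]$, has mean $\mathbb E_Pf$, and has variance at most $3B\kappa^2$. By Bernstein's inequality, its sample mean has error at most $\xi\kappa$, except with probability $2e^{-N\xi^2/(9B)}$. With the same failure bound, the sample mean of $z/h$ is within $\xi$ of one. The ratio then has error at most $2\xi\kappa/(1-\xi)\le3\xi\kappa$. $\square$

**Lemma A.2 (From a quadratic form to coverage).** *If $0\preceq\Gamma\preceq I$ and $e_S^\top\Gamma e_S\ge1-\theta$, then*
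$$\sum_{y\in S}\Gamma_{yy}\ge1-\theta,\qquad\sum_{y\in S}\min\{\Gamma_{yy},P(y\mid S)\}\ge1-2\sqrt\theta.$$

*Proof.* The trace of the principal submatrix on $S$ is at least its largest eigenvalue. This gives the first claim.

Put $e=e_S$ and $u=\Gamma e$. Cauchy–Schwarz gives $u(y)^2\le\Gamma_{yy}\,e^\top\Gamma e\le\Gamma_{yy}$. Also, $\|e-u\|^2\le e^\top(I-\Gamma)e\le\theta$. Since $e^2-u^2\le2e(e-u)$ coordinatewise,
$$\sum_y\big(e(y)^2-\Gamma_{yy}\big)_+\le2\|e\|\,\|e-u\|\le2\sqrt\theta.\qquad\square$$

### A.4 ANALYSIS OF THE HISTORICAL REFERENCE

In this subsection the optimizer is exact. We first show that Stage 1 covers the continuations of every set of mass at least $\mu$. Define
$$\tau(S)=\mathbb E_{P(\cdot\mid S)}\sum_v\big(W(v\mid Y)-\nu(v)\big)_+.$$

**Lemma A.3 (Reference coverage).** *With probability at least $1-\xi$, every $S$ with $P(S)\ge\mu$ has $\tau(S)\le\xi$.*

*Proof.* Let $\beta_t$ be the mean of $b_t(y_t)$ given the past. The realized novelties telescope:
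$$\sum_{t=1}^Tb_t(y_t)=\sum_vM_{T+1}(v)\le D.$$
Since $b_t\in[0,1]$, the conditional mean of $e^{-b_t(y_t)}$ is at most $1-(1-e^{-1})\beta_t\le e^{-\beta_t/2}$. Thus $\exp\sum_t(\beta_t/2-b_t(y_t))$ has expectation at most one. By Markov's inequality, with probability at least $1-\xi$,
$$\sum_t\beta_t\le2(D+\Lambda)\le\xi T/2.\tag{7}$$

Now compare the maximizer of (3) with $P(\cdot\mid S)$, whose divergence from $P$ is $\log(1/P(S))\le\Lambda$. Using $M_t\le\nu$, we obtain
$$\beta_t\ge\mathbb E_{P(\cdot\mid S)}b_t-\xi/2\ge\tau(S)-\xi/2.$$
This holds for all $t$ and all such $S$. Sum over $t$ and apply (7). $\square$

Uncovered continuations have to be discarded. We must check that this neither destroys modes nor creates additional ones. Define
$$A(y,v)=\frac{\sqrt{P(y)}\,\min\{W(v\mid y),\nu(v)\}}{\sqrt{p(v)+\rho\nu(v)}}.$$
The denominator retains the full marginal $p$. Consequently $0\le A\le A_0$ entrywise. This is why Stage 2 estimates the untruncated scores.

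**Lemma A.4 (Truncation).** *We have $\|A\|\le1$, and at most $K_\gamma$ eigenvalues of $AA^\top$ exceed $1-\gamma/2$. Every nonempty $S$ satisfies $\|A^\top e_S\|^2\le1-\operatorname{leak}(S)$. If $P(S)\ge\mu$ and $\tau(S)\le\xi$, then also*
$$\|A^\top e_S\|^2\ge1-\operatorname{leak}(S)-3\xi.$$

*Proof.* Entrywise domination gives the norm bound. Together with $e_S\ge0$ and (2), it also gives the upper bound for $S$.

Since $|2A-A_0|\le A_0$ entrywise, $\|2A-A_0\|\le1$. Writing $A=\frac12A_0+\frac12(2A-A_0)$, we obtain the singular-value bound
$$\sigma_{K_\gamma+1}(A)^2\le\Big(\frac{\sqrt{1-\gamma}+1}{2}\Big)^2\le1-\frac\gamma2.$$

For the last claim, put
$$r(v)=\sum_{y\in S}P(y)W(v\mid y),\qquad r'(v)=\sum_{y\in S}P(y)\min\{W(v\mid y),\nu(v)\}.$$
With $t=r/p\in[0,1]$, we have at each $v$
$$\frac{r'^2}{p+\rho\nu}\ge2tr'-t^2(p+\rho\nu)\ge\frac{r^2}{p}-2(r-r')-\rho\nu.$$
Sum over $v$ and divide by $P(S)$. The left side becomes $\|A^\top e_S\|^2$. The right side becomes $1-\operatorname{leak}(S)-2\tau(S)-\rho T/P(S)$, and $\rho T=\mu\xi$. $\square$

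Let $X$ be the matrix whose row at $y$ is $\sqrt{P(y)}\,x(y)^\top$. Put $\Sigma=X^\top X=\mathbb E_P[xx^\top]$. Because $\min\{s,1\}^2\le s$ for $s\ge0$,
$$\|x(y)\|^2\le T\,h_J(y).\tag{8}$$

**Lemma A.5 (Finite representation).** *Conditionally on $\nu$, with probability at least $1-4\xi$,*
$$\mathbb E_Ph_J\le3,\qquad\|XX^\top-AA^\top\|\le5\xi,\qquad\|\widehat\Sigma-\Sigma\|\le3\xi.$$

*Proof.* Write $p_l=\mathbb E_Ps_l=p(v_l)/\nu(v_l)$. Each of the following four steps fails with probability at most $\xi$ when $C_0$ is large enough.

*Initial scale.* The expectation of $\max_ys_l(y)$ over $v_l$ is at most $D/T\le\xi$. Markov's inequality and a union bound give $s_l(y)\le L$ for all $l$ and $y$. In particular, $p_l\le L\le\rho_0$.

*Marginal estimates.* We maintain the invariant $a_{j,l}/(p_l+\rho_j)\in[1/2,2]$. It holds at $j=0$, and it implies $\mathbb E_Ph_j\le3$. Put $\kappa=p_l+\rho_{j+1}$. Then $a_{j,l}\le4\kappa$, so
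$$s_l+\rho_{j+1}\le La_{j,l}h_j+\kappa\le5L\kappa h_j.$$
Lemma A.1 gives $|a_{j+1,l}/\kappa-1|\le3\xi$, which preserves the invariant. The total failure probability is at most $4JL\,e^{-N\xi^2/(45L)}\le\xi$.

*Sampling continuations.* The vectors $Z_l=A(\cdot,v_l)\sqrt{T/\nu(v_l)}$ are i.i.d. with second moment $AA^\top$. Since $\min\{W,\nu\}^2\le W\nu$, they satisfy $\|Z_l\|^2\le T$. By (6), the matrix $L^{-1}\sum_lZ_lZ_l^\top$ is within $\xi$ of $AA^\top$. Moreover,
$$XX^\top=\frac1L\sum_l\frac{p_l+\rho}{a_{J,l}}Z_lZ_l^\top.$$
Each coefficient is within $3\xi/(1-3\xi)$ of one. Therefore
$$\|XX^\top-AA^\top\|\le\xi+\frac{3\xi(1+\xi)}{1-3\xi}\le5\xi.$$
In particular, $\|\Sigma\|\le1+5\xi$.

*Sampling responses.* Put $z=\mathbb E_Ph_J$. In the last batch, the vectors $x\sqrt{z/(2h_J)}$ have second moment $\Sigma/2$. By (8), their squared norms are at most $3T/2$. Applying (6) with $t=\xi/2$ shows that the sample mean of $zxx^\top/h_J$ is within $\xi$ of $\Sigma$. As in Lemma A.1, the sample mean of $z/h_J$ is within $\xi$ of one. Taking the ratio,
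$$\|\widehat\Sigma-\Sigma\|\le\frac{\xi+\xi\|\Sigma\|}{1-\xi}\le3\xi.\qquad\square$$

**Approximate optimization.** Given the past, each rollout from a $\zeta$-accurate optimizer has divergence at most $\zeta$ from its exact counterpart. By the chain rule and Pinsker's inequality, the laws of the two complete runs differ in total variation by at most $\sqrt{n\zeta/2}\le\varepsilon/2$. It therefore suffices to prove Theorems 4.1 and 4.3 for exact optimization, with failure probability at most $\varepsilon/2$.

### A.5 PROOFS OF THEOREM 4.1 AND COROLLARY 4.2

The rollout count is $T+(J+1)N=O((D+\Lambda)\Lambda^3/\xi^5)$. We work on the events of Lemmas A.3 and A.5, which fail with total probability at most $5\xi\le\varepsilon/2$.

**Number of retained directions.** The matrices $\Sigma$ and $XX^\top$ have the same nonzero eigenvalues. By Lemma A.4 and Weyl's inequality, $\|\widehat\Sigma\|\le1+8\xi$, and at most $K_\gamma$ eigenvalues of $\widehat\Sigma$ exceed $1-\gamma/2+8\xi$. Since $8\xi\le\gamma/4$, we have $\widehat K\le K_\gamma$.

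**Every mode is retained.** Fix $S$ with $P(S)\ge\mu$, and put $\delta=\operatorname{leak}(S)$. We may assume $\theta<1$, since otherwise (5) is trivial. The vector $g=X^\top e_S$ satisfies
$$\|g\|^2\ge1-\delta-8\xi>0.\tag{9}$$
Let $u=g/\|g\|$. Since $\|Xu\|\ge e_S^\top Xu=\|g\|$, we have $u^\top\widehat\Sigma u\ge1-\delta-11\xi$. On the other hand, the definition of $\widehat\Pi$ gives
$$u^\top\widehat\Sigma u\le1+8\xi-\frac\gamma4\big(1-\|\widehat\Pi u\|^2\big).$$
Hence $1-\|\widehat\Pi u\|^2\le4(\delta+19\xi)/\gamma$.

Define $\Gamma=X\widehat\Pi X^\top/(1+6\xi)$. Then $0\preceq\Gamma\preceq I$, and
$$e_S^\top\Gamma e_S=\frac{\|\widehat\Pi u\|^2\|g\|^2}{1+6\xi}\ge1-\frac{4(\delta+19\xi)}\gamma-(\delta+8\xi)-6\xi\ge1-\theta.$$
Taking $S=\mathcal Y$ shows in particular that $\widehat K\ge1$.

**Completion of the proof.** The normalizer of $\hat\pi$ is
$$\mathbb E_Pe^{\hat f}=\xi+\operatorname{tr}(\widehat\Pi\Sigma)\le(1+6\xi)\widehat K.$$
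Also, $P(y)\|\widehat\Pi x(y)\|^2=(1+6\xi)\Gamma_{yy}$. Thus $\hat\pi(y)\ge\Gamma_{yy}/\widehat K$ for every $y$, and Lemma A.2 gives (5). None of the events used depends on $S$. $\square$

For Corollary 4.2, Proposition 3.3 gives $\widehat K\le K$. Both inequalities in (5) then hold with $K$ in place of $\widehat K$. The first yields
$$\mathrm{TV}(\hat q,q^*)=\sum_m\big(1/K-\hat q(m)\big)_+\le\theta.$$
Summing the second over the modes gives $\sum_y\min\{\hat\pi(y),\pi^*(y)\}\ge1-2\sqrt\theta$. $\square$

### A.6 PROOF OF THEOREM 4.3

Run Stages 1 and 2 with $\xi=\delta$, form the features $x$, and work on the events of Lemmas A.3 and A.5. All implied constants below are absolute. We choose $C$ last, which makes $\delta$ as small as needed relative to $\varepsilon^2$.

We approximate every mode by a member of a finite family. We then select a cover from this family and show that the cover contains many disjoint modes.

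**Candidate sets.** Take a $\delta$-net of the unit sphere in $\mathbb R^L$ with at most $(3/\delta)^L$ points. For each net point $g$ and each scale $m\in\{\mu,2\mu,4\mu,\dots\}\cap(0,1]$, form the candidate
$$B=\big\{y:\langle x(y),g\rangle\ge1/(2\sqrt m)\big\}.$$
Consider the functions
$$\mathbf 1_{B\setminus U}/m\qquad\text{and}\qquad\mathbf 1_B\langle x,g\rangle/\sqrt m,$$
where $U$ is a union of at most $\lceil3D\rceil$ candidates, possibly empty. There are $\exp O(DL\Lambda)$ such functions. Each lies between $0$ and $4\langle x,g\rangle^2$. By (8), each is at most $4Th_J$, and its $P$-mean is at most $4\|\Sigma\|\le5$.

Draw $O(TDL\Lambda/\delta^2)$ fresh rollouts using the reward $\log h_J$. By Lemma A.1, with probability at least $1-\delta$, all these means are estimated to within $15\delta$. Denote the estimates by $\widehat{\mathbb E}$, and write $\widehat P(B)=\widehat{\mathbb E}\mathbf 1_B$.

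*Accept* a candidate if
$$\widehat P(B)\ge m/2\qquad\text{and}\qquad\widehat{\mathbb E}[\mathbf 1_B\langle x,g\rangle]\ge(1-C_1\delta)\sqrt{\widehat P(B)},$$
where $C_1$ is an absolute constant fixed below. Whenever the first condition holds,
$$\widehat P(B)=(1+O(\delta))P(B),\qquad\frac{\widehat{\mathbb E}[\mathbf 1_B\langle x,g\rangle]}{\sqrt{\widehat P(B)}}=\langle e_B,Xg\rangle+O(\delta).\tag{10}$$

**Every mode is close to an accepted set.** Let $S$ be a $(\delta,\mu)$-mode. Choose the scale with $m\le P(S)<2m$, and choose $g$ within $\delta$ of $X^\top e_S/\|X^\top e_S\|$. As in (9), $\|X^\top e_S\|^2\ge1-9\delta$. Hence $\langle e_S,Xg\rangle\ge1-10\delta$. Since $\|Xg\|^2\le1+5\delta$,
$$\mathbb E_P\Big(\langle x,g\rangle-\frac{\mathbf 1_S}{\sqrt{P(S)}}\Big)^2=\|Xg-e_S\|^2\le25\delta.$$
On the symmetric difference $S\triangle B$, the expression in parentheses has absolute value at least $1/(4\sqrt{P(S)})$. Thus
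$$P(S\triangle B)\le400\delta P(S).\tag{11}$$

It follows that $\widehat P(B)\ge m/2$. It also follows that $\|e_B-e_S\|^2=O(\delta)$, and hence $\|Xg-e_B\|^2=O(\delta)$. Together with $\|Xg\|\ge1-10\delta$, this gives $\langle e_B,Xg\rangle\ge1-O(\delta)$. By (10), $B$ is accepted if $C_1$ is large enough.

**Accepted sets have small leak.** If $B$ is accepted, (10) gives $\|X^\top e_B\|\ge\langle e_B,Xg\rangle\ge1-O(\delta)$. Lemmas A.4 and A.5 give $\|X^\top e_B\|^2\le1-\operatorname{leak}(B)+5\delta$. Therefore $\operatorname{leak}(B)=O(\delta)$.

**Selecting a cover.** Put $\alpha=\varepsilon/5$. Scan the accepted candidates in nondecreasing order of $\widehat P(B)$. Keep $B$ if $\widehat P(B\setminus U)\ge\alpha\widehat P(B)$, where $U$ is the union of the sets already kept. For the kept sets $B_1,\dots,B_k$, output $\hat f=\log w$, where
$$w=\alpha+\sum_{i=1}^k\frac{\mathbf 1_{B_i}}{\widehat P(B_i)}.$$
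At least one set is kept, because $\mathcal Y$ is a mode.

**The cover contains many disjoint modes.** For now, consider only the first $k\le\lceil3D\rceil$ kept sets, so that our estimates apply. Put $B_i'=B_i\setminus\bigcup_{j<i}B_j$. These sets are disjoint, and
$$P(B_i')\ge(\alpha-30\delta)\widehat P(B_i)\ge\frac\alpha2\widehat P(B_i)\ge\frac{\varepsilon\mu}{20}.\tag{12}$$

Write $\partial B=P(B)\operatorname{leak}(B)$. The law of $(Y,Y')$ is symmetric. Hence $\partial B$ is the total weight of the unordered pairs separated by $B$, where $\{y,y'\}$ has weight $\Pr(Y=y,Y'=y')$.

Suppose a pair is separated by some $B_i'$, and let $B_j$ be the first kept set meeting it. Then $B_j$ contains exactly one of its two points, since otherwise both would lie in $B_j'$. At most two of the sets $B_i'$ separate the pair. Their indices are at least $j$, so they satisfy $\widehat P(B_i)\ge\widehat P(B_j)$. Charging the pair to $B_j$ gives
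$$\sum_i\frac{\partial B_i'}{\widehat P(B_i)}\le2\sum_j\frac{\partial B_j}{\widehat P(B_j)}=O(\delta k).$$
By (12), $\sum_i\operatorname{leak}(B_i')=O(\delta k/\alpha)$. Markov's inequality shows that at least $(1-\alpha)k$ of these sets have leak at most $C\delta/\varepsilon^2$, for large enough $C$. Therefore
$$(1-\alpha)k\le\mathcal N(C\delta/\varepsilon^2,\ \varepsilon\mu/20).\tag{13}$$

These leaks are at most $1/2$, and the vectors $e_{B_i'}$ are orthonormal. By (2), $(1-\alpha)k/2\le\operatorname{tr}G\le D$, so $k\le2.5D$. The scan thus never keeps $\lceil3D\rceil$ sets, and (13) holds for the complete list.

**Completion of the proof.** Let $S$ be a $(\delta,\mu)$-mode, and let $B$ be its accepted approximation from (11). If $B$ was kept, then $w\ge1/\widehat P(B)$ throughout $B$. If it was skipped, the same bound holds on $B\cap U$ by the order of the scan, and $P(B\setminus U)\le(\alpha+30\delta)\widehat P(B)$. In both cases, (10) and (11) give
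$$\mathbb E_P[\mathbf 1_Sw]\ge1-\alpha-O(\delta)\ge1-2\alpha.$$
Also, $\mathbb E_Pw\le\alpha+(1+O(\delta))k\le(1+2\alpha)k$. Hence $\hat\pi(S)\ge(1-4\alpha)/k$, and (13) gives the theorem. The total failure probability is at most $6\delta\le\varepsilon/2$. $\square$

### A.7 PROOF OF THEOREM 5.1

Use responses $a_1,b_1,\dots,a_d,b_d$ and probe outputs $0,1,\dots,d$. Set
$$W(j\mid a_j)=1,\qquad W(j\mid b_j)=W(0\mid b_j)=\tfrac12.$$
Let $P_0$ be uniform on all $2d$ responses, and let $P_i$ be $P_0$ conditioned on avoiding $b_i$. On each support, the Shtarkov sum is $d+1/2$.

Under $P_i$, the set $\{a_i\}$ and its complement have disjoint continuations, so both have zero leak. The singleton has gap one. On the complement, consider the chain that passes from a probe output to a posterior response and then to a new output. It moves to $0$ with probability at least $1/6$ from every state. It therefore contracts the oscillation of every function by a factor of $5/6$, so its second eigenvalue is at most $5/6$. Its nonzero spectrum equals that of the response chain, which proves the gap claim.

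Choose $i$ uniformly and independently of a run of the algorithm on $P_0$. For every reward $f$, the policy $(P_i)_f$ is $(P_0)_f$ conditioned on avoiding $b_i$. We can therefore couple the runs on $P_0$ and $P_i$ to agree until $b_i$ is drawn. This happens with probability at most $n/d$.

Let $f$ be the final reward of the run on $P_0$. Then
$$(P_i)_f(a_i)\le\frac{e^{f(a_i)}}{\sum_je^{f(a_j)}},$$
and the right side averages to $1/d$ over $i$. The expected final mass of $\{a_i\}$, averaged over $i$, is thus at most $(n+1)/d$. Some $i$ satisfies the same bound. $\square$

### A.8 PROOF OF PROPOSITION 5.2

Replace $T$ by $\lceil T/\mu\rceil$, and define $L,N,\rho,J$ from this new value. The logarithmic factors remain $O(\Lambda)$. In Stage 1, draw each $y_t$ directly from $P$. The first inequality in (7) is unchanged, and now $\beta_t=\mathbb E_Pb_t\ge\mu\tau(S)$. The conclusion of Lemma A.3 follows.

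In Stage 2, propose $y\sim P$ and accept it with probability $\min\{1,h_j(y)/(1+L/\rho)\}$. On the event that all $s_l\le L$, this samples the required policy exactly. Since $h_j\ge1$, each accepted sample takes at most $1+L/\rho$ proposals in expectation.

The remaining analysis is unchanged. Finally, $\xi\le e^{\hat f}\le\xi+T/\rho$, so rejection sampling also produces $\hat\pi$ at polynomial expected cost. $\square$

## B LIMITATIONS AND FUTURE DIRECTIONS

Modes are defined relative to the probe. A stylistic choice that reliably persists in continuations counts as a mode, and a strategy that the probe cannot detect does not. Leak is also relative to a mode's mass, so rarer modes require a more decisive probe. Whether a given probe agrees with human judgments of strategy is an empirical question.

The Shtarkov sum is a worst-case quantity and can be very large when continuations depend on many details of the response. Theorem 5.1 shows that this cost cannot be avoided in our access model. It favors probes that retain the approach and discard detail. We have not optimized the powers of $\varepsilon$ and $\gamma$.

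The polylogarithmic dependence on $1/\mu$ assumes an optimizer that can find rare high-reward responses. We do not prove that a particular gradient method does so efficiently. Finally, the analysis concerns one prompt, and sharing the historical reference across prompts remains open.
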